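\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The learning coefficient of overfitted normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The marginal likelihood of a singular model is governed by its learning coefficient. For normal mixtures with unknown means and variances, model selection has had to rely on upper bounds for this number. We compute the learning coefficient and its multiplicity for univariate normal mixtures, for any number of true components, any number $k$ of surplus components, and any symmetric Dirichlet prior on the weights. The surplus components contribute about $\sqrt{3k/2}$, whereas the bounds in use are linear in $k$. We also find the value of the Dirichlet parameter at which the posterior stops emptying the surplus components. It is asymptotic to $\sqrt{6/k}$, and for every $k\ge2$ it lies below the threshold known for strongly identifiable families. In higher dimensions we prove a sublinear upper bound, and show that no fixed Dirichlet parameter empties an arbitrary number of surplus components at the usual rate.
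\end{abstract}

\maketitle

\section{Introduction}

A mixture model with more components than the data require can represent the true distribution in many ways. A surplus component may have zero weight, or it may coincide with another component. The Fisher information is singular at these parameters, and the Bayesian information criterion no longer approximates the marginal likelihood.

Singular learning theory \cite{Wat09} replaces the usual penalty by $\lambda\log n-(m-1)\log\log n$, where $n$ is the sample size, $\lambda$ is the learning coefficient, and $m$ is its multiplicity. These two numbers must be computed separately for each model. In this paper we compute them for mixtures of normal distributions on the line with unknown weights, means and variances. The computation also shows what the posterior does with the components that it does not need.

\subsection{Previous results}

Suppose that the true mixture has $H_0$ components, the model has $H_0+k$, and each component has $D$ parameters. For a prior with positive density, Yamazaki and Watanabe \cite{YW03} proved
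\begin{equation}\label{old}
\lambda\le\tfrac12\bigl((D+1)H_0-1+k\bigr).
\end{equation}
Aoyagi \cite{Aoy10} studied normal mixtures with a known common variance. Exact values have been found for Poisson mixtures \cite{SW19} and for mixtures of two multinomials \cite{WW22}; see \cite{Aoy25} for references on other models. For normal mixtures with unknown variances, the general value has to our knowledge remained open. Drton and Plummer \cite{DP17} use upper bounds in its place when they apply their singular information criterion to this model.

A related line of work describes the posterior under a Dirichlet$(\alpha,\dots,\alpha)$ prior on the weights. Rousseau and Mengersen \cite{RM11} showed that if $\alpha<D/2$, then the surplus weights vanish at rate essentially $n^{-1/2}$. This theorem motivates the use of deliberately overfitted normal mixtures for clustering \cite{HWRM15,MFG16}. However, it assumes a linear independence condition on the first and second derivatives of the component densities. Normal densities with unknown variance violate this condition, because they solve the heat equation.

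Ho and Nguyen \cite{HN16} studied the effect of the heat equation on parameter estimation. They expressed the rate through the solvability of a system of polynomial equations, and obtained $n^{-1/8}$ for one surplus component and $n^{-1/12}$ for two. The same polynomials appear below. For the marginal likelihood we need the volume of their approximate solutions, including solutions whose weights and distances have many different orders of magnitude.

\subsection{Our contribution}

For $k\ge1$, let $r=r(k)\geq4$ be the largest integer with $r(r-1)\le6(k+1)$. Call $k$ \emph{resonant} if equality holds. Put
\begin{equation}\label{ck}
c_k=\frac{3(k+1)}{r}+\frac{r-5}{2},\qquad \alpha_k=\frac{c_k}{k}.
\end{equation}

\medskip\noindent
{\bf Theorem \ref{main}.}
A univariate normal mixture with $H_0$ true components, $k$ surplus components and Dirichlet parameter $\alpha>0$ has learning coefficient and multiplicity
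\begin{equation}\label{answer}
\begin{aligned}
\lambda&=\tfrac12\bigl(3H_0-1+k\min\{\alpha,\alpha_k\}\bigr),\\
m&=1+\mathbf 1\{\alpha=\alpha_k\}+\mathbf 1\{\alpha\ge\alpha_k\text{ and $k$ is resonant}\}.
\end{aligned}
\end{equation}

\medskip
Theorem \ref{free} gives the corresponding expansion of the log marginal likelihood, with an error that is bounded in probability. We prove it directly, without an analyticity assumption on the log likelihood ratio. The change of formula at $\alpha_k$ is a phase transition of the posterior.

\medskip\noindent
{\bf Theorem \ref{posterior}.}
If $\alpha<\alpha_k$, the posterior gives $k$ components weight $O(n^{-1/2})$. If $\alpha>\alpha_k$, every weight stays of order one, and all the surplus components gather at a single true component.

\medskip
Here $D/2=1$, while $\alpha_k<1$ for all $k\ge2$ and $\alpha_k\to0$. So the rule $\alpha<D/2$ is correct for one surplus component and fails for two or more. Proposition \ref{higher} shows that it also fails in every higher dimension once $k$ is large.

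The main step is to prove that, after a suitable rescaling, the equations matching the moments of a mixture to those of a normal distribution have no singular solutions. We compare two counts of zeros. The first is Sturm's principle for the heat equation, see \cite{Ang88}. The second extends the deconvolution argument of Kalai, Moitra and Valiant \cite{KMV10}.

\subsection{Outline of paper}

Section \ref{setting} fixes notation. Section \ref{heat} proves the two counts and the nonsingularity statement. Section \ref{one} bounds the volume contributed by the components near one true component, and Section \ref{general} computes the learning coefficient. Section \ref{bayes} treats the marginal likelihood and the posterior. We compare our values with the earlier bounds in Section \ref{discussion}.

\section{Setting and notation}\label{setting}

For $\theta=(\mu,v)$ with $v>0$, let $\phi_\theta$ be the normal density with mean $\mu$ and variance $v$. Fix a compact rectangle $\Theta\subset\R\times(0,\infty)$. The model and the true density are
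$$
p_\omega=\sum_{\ell=1}^{H}a_\ell\phi_{\theta_\ell},\qquad
p_*=\sum_{i=1}^{H_0}a_i^*\phi_{\theta_i^*},\qquad H=H_0+k,\quad k\ge1.
$$
Here $\omega=(a,\theta_1,\dots,\theta_H)$, the vector $a$ lies in the probability simplex, and $\theta_\ell\in\Theta$. The true weights are positive, and the $\theta_i^*$ are distinct interior points of $\Theta$. The prior $\pi$ has a density bounded above and below by positive multiples of $\prod_\ell a_\ell^{\alpha-1}$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants, valid for small $\eps$ or large $n$. The constants may depend on the model, the prior and $p_*$.

Let $K(\omega)=\int p_*\log(p_*/p_\omega)$. We use the characterization of the learning coefficient by volume \cite[Chapter 7]{Wat09}.

\begin{definition}
The model has learning coefficient $\lambda$ and multiplicity $m$ if
$$
\pi\{K\le\eps^2\}\asymp V(\eps),\qquad\text{where } V(\eps)=\eps^{2\lambda}\bigl(\log(1/\eps)\bigr)^{m-1}.
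$$
\end{definition}

In that case the zeta function $\int K^z\,d\pi$ is finite for $z>-\lambda$ and has order $(z+\lambda)^{-m}$ as $z\downarrow-\lambda$. From now on $\lambda$, $m$ and $V$ refer to the values in \eqref{answer}.

\subsection{Heat polynomials}

Define polynomials $h_j$ on all of $\R^2$ by
$$
\exp(\mu t+vt^2/2)=\sum_{j\ge0}h_j(\mu,v)\frac{t^j}{j!}.
$$
Thus $h_0=1$, $h_1=\mu$, $h_2=\mu^2+v$ and $h_3=\mu^3+3\mu v$. If $v>0$, then $h_j(\theta)$ is the $j$th moment of $\phi_\theta$. Moreover $h_j(x,-1)$ is the Hermite polynomial $\He_j(x)$, which has $j$ simple real zeros. The generating function shows that the span of the $h_j$ is invariant under translations of $\R^2$.

For $R>0$, write
$$
R\circ(\mu,v)=(R\mu,R^2v),\qquad \rho(\mu,v)=\max\{|\mu|,|v|^{1/2}\}.
$$
This dilation multiplies $\rho$ by $R$, area by $R^3$, and $h_j$ by $R^j$.

We will use that the functions $t^j\exp(\mu t+vt^2/2)$, for distinct triples $(j,\mu,v)$, are linearly independent. This follows by comparing their growth as $t\to+\infty$.

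\subsection{Regimes}

For $w\ge0$, let
\begin{equation}\label{g}
g(w)=3kw+\sum_{j=3}^{r}(1-jw)_+ .
\end{equation}
This function is convex. For $2\le q\le r$, its slope on $(1/(q+1),1/q)$ is $3(k+1)-q(q+1)/2$. Hence its minimum is $g(1/r)=c_k$, and its set of minimizers is
$$
W=[1/r,\,1/r'],\qquad
r'=\begin{cases}r-1&\text{if $k$ is resonant,}\\ r&\text{otherwise.}\end{cases}
$$
The same calculation of slopes gives
$$
\alpha_k=\min_{q\ge3}\Bigl(\frac3q+\frac{(q-2)(q-3)}{2qk}\Bigr),
$$
where $q$ runs over integers. Since the minimum is attained at $q=r\ge4$, the sequence $\alpha_k$ is strictly decreasing.

\begin{definition}\label{typical}
Let $\alpha\ne\alpha_k$ and $T\ge1$. A parameter is $(T,\eps)$-typical if the following holds.
\begin{enumerate}
\item In the emptying regime $\alpha<\alpha_k$: its $k$ smallest weights are at most $T\eps$.
\item In the merging regime $\alpha>\alpha_k$: all its weights are at least $1/T$, and for some $i$ it has $k+1$ components with
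$$
T^{-1}\eps^{1/r'}\le\rho(\theta_\ell-\theta_i^*)\le T\eps^{1/r}.
$$
\end{enumerate}
\end{definition}

\section{The moment equations}\label{heat}

\subsection{Counting zeros}

The first lemma says that a combination of heat polynomials with many multiple zeros must have high degree.

\begin{lemma}\label{sturm}
Let $P=\sum_{j=p}^q\xi_jh_j$ have real coefficients, with $\xi_p\xi_q\ne0$. If $P=\partial_\mu P=0$ at $s$ distinct points of $\R^2\setminus\{0\}$, then
$$
q\ge2s+2\lfloor p/2\rfloor .
$$
\end{lemma}

\begin{proof}
For every $v$, the polynomial $P(\cdot,v)$ has degree $q$ and leading coefficient $\xi_q$. Let $z(v)$ be its number of real zeros, counted with multiplicity.

Suppose that $\mu_0$ is a real zero of $P(\cdot,v_0)$ of multiplicity $e$. By translation invariance, $P(\mu_0+\mu,v_0+v)=\sum_{j\ge e}\gamma_jh_j(\mu,v)$ with $\gamma_e\ne0$. Therefore, as $\tau\downarrow0$,
$$
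\tau^{-e}P(\mu_0+\tau x,\,v_0\pm\tau^2)\longrightarrow\gamma_eh_e(x,\pm1)
$$
locally uniformly in $x\in\mathbb C$. The $e$ zeros of $h_e(x,-1)$ are simple and real. The $e$ zeros of $h_e(x,1)=i^{-e}\He_e(ix)$ are simple and lie on the imaginary axis, and $0$ is one of them exactly when $e$ is odd. By Hurwitz's theorem and symmetry under conjugation, all $e$ zeros near $\mu_0$ are real for $v$ slightly below $v_0$, and only $e\bmod2$ are real for $v$ slightly above $v_0$. The nonreal zeros of $P(\cdot,v_0)$ remain nonreal for $v$ near $v_0$.

It follows that $z$ is nonincreasing, and that each real zero of multiplicity $e$ lowers it by $2\lfloor e/2\rfloor$. The total decrease is at most $q$. Each of the $s$ given points accounts for at least $2$. The origin accounts for $2\lfloor p/2\rfloor$, because $P(\mu,0)=\sum_j\xi_j\mu^j$.
\end{proof}

The second lemma says that a measure with few atoms cannot annihilate a long run of heat polynomials.

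\begin{lemma}\label{gap}
Let $\nu$ be a finite positive measure on $\R^2\setminus\{0\}$ consisting of $s\ge1$ atoms. If $0\le p<q$ and $\nu(h_j)=0$ for all $p<j<q$, then
$$
q\le2s+p .
$$
\end{lemma}

\begin{proof}
We use the classical fact that convolution with a normal density does not increase the number of sign changes of a bounded, piecewise continuous function \cite{Kar68}.

We first claim that a function $\sum_iD_i\phi_{\zeta_i}$ has at most $\sum_i(p_i+2)-2$ sign changes, whenever the $\zeta_i=(\mu_i,v_i)$ are distinct and $D_i$ is a real differential operator with constant coefficients and order at most $p_i$. We argue by induction on the number of terms. If $\tau$ is the smallest variance, the function equals
$$
\phi_{(0,\tau)}*\Bigl(f_1+\sum_{i:\,v_i=\tau}D_i\delta_{\mu_i}\Bigr),
$$
where $f_1$ is a possibly empty sum of the same form with fewer terms.

Take disjoint intervals of length $\delta$ centered at the points $\mu_i$ with $v_i=\tau$. On the $i$th interval, replace $f_1$ by the polynomial of degree at most $p_i$ whose moments of order at most $p_i$ on that interval equal those of $D_i\delta_{\mu_i}$. Its $L^1$ norm there is $O(\delta^{-p_i})$. By Taylor's theorem, the convolution of the modified function with $\phi_{(0,\tau)}$ converges pointwise to $\sum_iD_i\phi_{\zeta_i}$ as $\delta\to0$. Each replacement adds at most $p_i+2$ sign changes. If $f_1$ is the empty sum, the first replacement adds at most $p_i$. Neither the convolution nor the pointwise limit increases the number of sign changes, so the claim follows.

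Now choose $\tau$ large enough that all variances below are positive, and set
$$
f=\int\phi_{\theta+(0,\tau)}\,d\nu(\theta)-\sum_{j\le p}\frac{\nu(h_j)}{j!}(-\partial_x)^j\phi_{(0,\tau)} .
$$
By the claim, $f$ has at most $2s+p$ sign changes. Its Laplace transform is
$$
\int e^{tx}f(x)\,dx=e^{\tau t^2/2}\sum_{j\ge q}\nu(h_j)\frac{t^j}{j!},
$$
and it is nonzero by linear independence. So $f$ is a nonzero function orthogonal to all polynomials of degree less than $q$. Such a function has at least $q$ sign changes.
\end{proof}

\subsection{Nonsingularity}

Consider $k+1$ components, indexed by $0\le\ell\le k$. We think of the $\ell$th as having weight $A_\ell b_\ell$ and displacement $R_\ell\circ\eta_\ell$ from a true component. The numbers $A_\ell,R_\ell\in(0,1]$ record orders of magnitude, and $(b,\eta)$ ranges over the compact set
$$
\mathcal D=\{\tfrac12\le b_\ell\le1,\ \ \tfrac12\le\rho(\eta_\ell)\le1\ \text{ for all }\ell\}.
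$$
Define
\begin{equation}\label{G}
N_j=\max_\ell A_\ell R_\ell^j,\qquad
\gamma_{j\ell}=\frac{A_\ell R_\ell^j}{N_j},\qquad
G_j(b,\eta)=\sum_\ell\gamma_{j\ell}\,b_\ell\,h_j(\eta_\ell).
\end{equation}

\begin{proposition}\label{nonsingular}
For each $J\ge0$ there is $\kappa>0$, independent of the $A_\ell$ and $R_\ell$, with the following property. At every point of $\mathcal D$ where $|G_1|,\dots,|G_J|\le\kappa$,
$$
\Bigl|\sum_{j=0}^J\xi_j\nabla G_j\Bigr|\ge\kappa|\xi|\qquad\text{for all }\xi\in\R^{J+1}.
$$
\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\kappa\to0$. Pass to a subsequence along which $\gamma_{j\ell}$, $(b,\eta)$ and the unit vectors $\xi$ converge, the order of the $A_\ell$ is fixed, and all ratios $A_\ell/A_{\ell'}$ and $R_\ell/R_{\ell'}$ converge in $[0,\infty]$. In the limit,
\begin{equation}\label{limit}
G_1=\dots=G_J=0,\qquad\sum_j\xi_j\nabla G_j=0,\qquad\xi\ne0.
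\end{equation}

\emph{Separating the scales.} Put $\ell$ and $\ell'$ in the same \emph{level} if $R_\ell/R_{\ell'}$ has a finite positive limit. Say that the level of $\ell$ is finer than that of $\ell'$ if the limit is $0$. In each level $S$, choose an index $\ell_S$ with the largest $A_\ell$. For $\ell\in S$ let
$$
\beta_\ell=\lim A_\ell/A_{\ell_S}\in[0,1],\qquad
\tau_\ell=\lim R_\ell/R_{\ell_S}\in(0,\infty),
$$
and let $\gamma_{jS}=\lim\gamma_{j\ell_S}$. Then $\lim\gamma_{j\ell}=\gamma_{jS}\beta_\ell\tau_\ell^j$. Define
$$
\nu_S=\sum_{\ell\in S}\beta_\ell b_\ell\,\delta_{\tau_\ell\circ\eta_\ell},\qquad
P_S=\sum_{j=0}^J\xi_j\gamma_{jS}h_j .
$$
The measure $\nu_S$ is positive, nonzero, and has no atom at the origin. We have $G_j=\sum_S\gamma_{jS}\nu_S(h_j)$. The derivatives in \eqref{limit} with respect to $b_\ell$ and the first coordinate of $\eta_\ell$ show that $P_S=\partial_\mu P_S=0$ at every atom of $\nu_S$.

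The sets $I_S=\{j:\gamma_{jS}>0\}$ cover $\{0,\dots,J\}$, since $\max_\ell\gamma_{j\ell}=1$. They are ordered in the following sense:
\begin{equation}\label{order}
\text{if $S$ is finer than $S'$, $j\in I_S$ and $j'\in I_{S'}$, then $j\le j'$.}
\end{equation}
Indeed, if $j>j'$, then for $\ell=\ell_S$ and $\ell'=\ell_{S'}$ we have, along the sequence,
$$
\gamma_{j\ell}\gamma_{j'\ell'}=\gamma_{j\ell'}\gamma_{j'\ell}\,(R_\ell/R_{\ell'})^{j-j'}\to0 .
$$
Call $j$ \emph{private} to $S$ if it belongs to $I_S$ and to no other $I_{S'}$. By \eqref{order}, every index strictly between two elements of $I_S$ is private to $S$. By \eqref{limit}, $\nu_S(h_j)=0$ for every private $j\ge1$.

\emph{Comparing the two counts.} Call $S$ active if $P_S\ne0$. In that case let $p_S$ and $q_S$ be the lowest and highest indices occurring in $P_S$. Lemma \ref{sturm} gives $q_S>p_S$.

There is an active level because $\xi\ne0$. For the finest one, $p_S$ is private: any other level containing this index would be active, hence coarser, and \eqref{order} would give $q_S\le p_S$. We may therefore let $S$ be the coarsest active level for which $p_S$ is even or private.

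Put $p=2\lfloor p_S/2\rfloor$, and let $s$ be the number of atoms of $\nu_S$. Every $j$ with $p<j<q_S$ is private, so $\nu_S(h_j)=0$ for these $j$. Lemmas \ref{sturm} and \ref{gap} give
$$
2s+p\le q_S\le2s+p .
$$
Hence $q_S$ is even. It is not private, since Lemma \ref{gap} would then give $q_S+1\le2s+p$. So $q_S\in I_{S'}$ for another level $S'$, which is active because $\xi_{q_S}\ne0$. By \eqref{order} and $q_S>p_S$, the level $S'$ is coarser than $S$ and $p_{S'}=q_S$. This index is even, which contradicts the choice of $S$.
\end{proof}

\section{Components near one true component}\label{one}

In this section $k\ge1$ is arbitrary. We consider $k+1$ components with weights $a_\ell\in[0,1]$, near a true component of weight $a^*>0$. We place the true component at the origin, so that $\theta_\ell=(\mu_\ell,v_\ell)$ denotes a displacement, with $\rho(\theta_\ell)\le1$. The weights are not required to sum to one, and we use the measure $d\bar\pi=\prod_\ell a_\ell^{\alpha-1}da_\ell\,d\theta_\ell$. The \emph{local moments} are
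\begin{equation}\label{M}
M_0=\sum_\ell a_\ell-a^*,\qquad M_j=\sum_\ell a_\ell h_j(\theta_\ell)\quad(j\ge1).
\end{equation}

\begin{proposition}\label{local}
Let $E_\eps=\{|M_j|\le\eps\text{ for }0\le j\le r\}$. Then
$$
\bar\pi(E_\eps)\lesssim\eps^{3+k\min\{\alpha,\alpha_k\}}\bigl(\log(1/\eps)\bigr)^{m-1}.
$$
If $\alpha\ne\alpha_k$, the set of points of $E_\eps$ that are not $(T,\eps)$-typical satisfies the same bound with an additional factor $T^{-\delta}$, for some $\delta>0$.
\end{proposition}

We will reduce this to a piecewise linear minimization. For $x=(w_0,u_1,w_1,\dots,u_k,w_k)\in[0,\infty)^{2k+1}$, put $u_0=0$ and define
\begin{align*}
F(x)={}&\sum_{\ell=0}^k(\alpha u_\ell+3w_\ell)+\sum_{j=0}^r\max_{0\le\ell\le k}(1-u_\ell-jw_\ell)_+\\
&+\Bigl(\min\bigl\{1,\min_{\ell\ge1}(u_\ell+2w_\ell)\bigr\}-2w_0\Bigr)_+ .
\end{align*}
Let $Q\subset\R^2$ be the point $(1,0)$ if $\alpha<\alpha_k$, the set $\{0\}\times W$ if $\alpha>\alpha_k$, and the convex hull of both if $\alpha=\alpha_k$. Its dimension is $m-1$. Let $\mathcal P$ be the following affine copy of $Q$:
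$$
\mathcal P=\{x:\ (u_1,w_1)=\dots=(u_k,w_k)=(u,w)\in Q,\ \ w_0=u/2+w\}.
$$

\begin{lemma}\label{program}
Let $F_0=3+k\min\{\alpha,\alpha_k\}$. There is $c>0$ such that $F(x)\ge F_0+c\dist(x,\mathcal P)$ for all $x$.
\end{lemma}

\begin{proof}
Bound the maxima with $j=0,1,2$ from below by $1-jw_0$. Bound those with $j\ge3$ by their averages over $\ell\ge1$, and discard the last term of $F$. This gives
$$
F\ge3+\frac1k\sum_{\ell=1}^kf(u_\ell,w_\ell),\qquad
f(u,w)=\alpha ku+3kw+\sum_{j=3}^r(1-u-jw)_+ .
$$
For $u\ge1$ we have $f=\alpha ku+3kw$. For $u<1$ we have $f=\alpha ku+(1-u)\,g(w/(1-u))$, with $g$ as in \eqref{g}. So $f$ has minimum $k\min\{\alpha,\alpha_k\}$, attained exactly on $Q$, and $F\ge F_0$.

Suppose that $F(x)=F_0$. Then $(u_\ell,w_\ell)\in Q$ for all $\ell\ge1$, and for each $3\le j\le r$ the number $(1-u_\ell-jw_\ell)_+$ is the same for all $\ell\ge1$. This forces the pairs $(u_\ell,w_\ell)$ to coincide. For $k=1$ there is nothing to check. If $k$ is not resonant, then $1-u-3w=(1-u)(1-3/r)\geq0$ on $Q$, and this number determines the point. If $k\ge2$ is resonant, then $r\ge6$, so $1-u-3w$ and $1-u-4w$ are nonnegative on $Q$ and determine the point. Call the common pair $(u,w)$, and note that $u+2w\le1$. Equality in the term $j=2$ gives $2w_0\le u+2w$. The vanishing of the last term of $F$ gives the reverse inequality. Thus $x\in\mathcal P$.

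The orthant is a union of finitely many polyhedra on each of which $F$ is affine. For small $c$, the desired inequality holds at all their vertices. Since $F(x)\gtrsim|x|$, the slope of $F$ along their extreme rays is also at least $c$. The function $\dist(\cdot,\mathcal P)$ is convex and $1$-Lipschitz, so the inequality holds everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
By symmetry we may assume that $a_0$ is the largest weight, so that $a_0\gtrsim1$ on $E_\eps$. Up to a null set, divide the domain into cells
$$
A_\ell/2<a_\ell\le A_\ell,\qquad R_\ell/2<\rho(\theta_\ell)\le R_\ell,\qquad A_\ell,R_\ell\in\{1,\tfrac12,\tfrac14,\dots\}.
$$
Only boundedly many values of $A_0$ occur. In a cell, use the coordinates $(b,\eta)\in\mathcal D$ of \eqref{G}. Then $M_j=N_jG_j$ for $j\ge1$, and $M_0=N_0G_0-a^*$.

Choose $\kappa\le1$ so that Proposition \ref{nonsingular} holds for all $J\le r$. The $N_j$ are nonincreasing and $N_0\gtrsim1$. Let $J\le r$ be the largest index with $\kappa N_J\ge\eps$. At every point of $E_\eps$ in the cell, the differential of $(G_0,\dots,G_J)$ is then surjective, with singular values at least $\kappa$. The first and second derivatives of the $G_j$ are bounded uniformly over all cells. We can therefore cover these points by boundedly many balls, on each of which $G_0,\dots,G_J$ are part of a uniformly bi-Lipschitz coordinate system. On $E_\eps$, the coordinate $G_j$ is confined to an interval of length $2\eps/N_j$. Since $\eps/N_j>\kappa$ for $J<j\le r$, we conclude that
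\begin{equation}\label{cell}
\bar\pi(E_\eps\cap\text{cell})\lesssim\prod_{\ell=0}^kA_\ell^\alpha R_\ell^3\ \prod_{j=0}^r\min\{1,\eps/N_j\}.
\end{equation}

If the cell meets $E_\eps$, the bounds on $M_1$ and $M_2$ give
$$
|\mu_0|\lesssim\eps+\sum_{\ell\ge1}A_\ell R_\ell,\qquad
|v_0|\lesssim\mu_0^2+\eps+\sum_{\ell\ge1}A_\ell R_\ell^2 .
$$
Consequently
\begin{equation}\label{nonempty}
R_0^2\lesssim\max\bigl\{\eps,\ \max_{\ell\ge1}A_\ell R_\ell^2\bigr\}.
\end{equation}

Let $L=\log_2(1/\eps)$. Write $R_\ell=\eps^{w_\ell}$ for all $\ell$, and $A_\ell=\eps^{u_\ell}$ for $\ell\ge1$. This assigns to the cell a point $x$ of the lattice $L^{-1}\mathbb Z^{2k+1}$. By \eqref{nonempty}, the last term of $F(x)$ is $O(1/L)$. Since $A_0\asymp1$, the right side of \eqref{cell} is $\lesssim\eps^{F(x)}$.

For an integer $t\ge0$, the number of lattice points with $t\le L\dist(x,\mathcal P)<t+1$ is $\lesssim L^{m-1}(t+1)^{2k+1}$. Lemma \ref{program} gives
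$$
\bar\pi(E_\eps)\lesssim\eps^{F_0}L^{m-1}\sum_{t\ge0}(t+1)^{2k+1}2^{-ct},
$$
which proves the first assertion. If $\alpha\ne\alpha_k$, the description of $\mathcal P$ shows that a cell contains atypical points only when $t\ge\log_2T-O(1)$. The corresponding tail of the series proves the second assertion.
\end{proof}

\section{General mixtures}\label{general}

\begin{theorem}\label{main}
In the setting of Section \ref{setting}, the learning coefficient and its multiplicity are given by \eqref{answer}.
\end{theorem}

We bound the prior volume from above and then from below.

\subsection{Upper bound on the volume}

For $\omega\in[0,1]^H\times\Theta^H$, let
$$
\Delta_j(\omega)=\sum_\ell a_\ell h_j(\theta_\ell)-\sum_ia_i^*h_j(\theta_i^*),\qquad
|\Delta|=\max_{0\le j\le J}|\Delta_j|,
$$
where $J$ will be chosen in the next lemma. Let $\Omega_0$ be the compact set on which $\Delta_j=0$ for every $j\ge0$. By linear independence, it is the set where $\sum_\ell a_\ell\delta_{\theta_\ell}=\sum_ia_i^*\delta_{\theta_i^*}$.

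Given $\omega^\circ\in\Omega_0$, let $\zeta_1,\zeta_2,\dots$ be the distinct values among the $\theta_\ell^\circ$, numbered so that $\zeta_i=\theta_i^*$ for $i\le H_0$. Put $a_i^*=0$ for $i>H_0$. Let the $i$th group consist of the indices $\ell$ with $\theta^\circ_\ell=\zeta_i$. For $\omega$ near $\omega^\circ$, let $M^i_j$ be the local moments \eqref{M} of this group, formed from the displacements $\theta_\ell-\zeta_i$ and the weight $a_i^*$.

\begin{lemma}\label{localize}
There is a $J$ for which the following holds. The set $\Omega_0$ is covered by neighborhoods of finitely many of its points, on each of which $|M^i_j|\lesssim|\Delta|$ for all $i$ and all $j\le r$. For small $\eps$, these neighborhoods cover $\{|\Delta|\le\eps\}$.
\end{lemma}

\begin{proof}
Fix $\omega^\circ$. By the Hilbert basis theorem there is $J_1\ge r$ such that $M_j^i=\sum_{e\le J_1}Q^i_{je}M_e^i$ for all $i$ and all $j>J_1$, with polynomials $Q^i_{je}$. Give the weights degree $0$, the displacements of means degree $1$, and the displacements of variances degree $2$. Then $M^i_j$ is homogeneous of degree $j$, so we may take $Q^i_{je}$ homogeneous of degree $j-e>0$. In particular $Q^i_{je}(\omega^\circ)=0$.

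Writing $\zeta_i=(\mu_i,v_i)$, we have
$$
\sum_j\Delta_j\frac{t^j}{j!}=\sum_i\exp(\mu_it+v_it^2/2)\sum_jM_j^i\frac{t^j}{j!}.
$$
The functions $t^j\exp(\mu_it+v_it^2/2)$ with $j\le J_1$ are linearly independent, so the same is true of their Taylor polynomials of some degree $J>J_1$. Hence
$$
\max_{i,\ j\le J_1}|M_j^i|\lesssim|\Delta|+\max_{i,\ J_1<j\le J}|M_j^i| .
$$
On a small neighborhood of $\omega^\circ$, the last term can be absorbed into the left side. The resulting inequality remains true when $J$ is increased.

Now cover $\Omega_0$ by finitely many such neighborhoods. Take $J$ large enough for all of them, and large enough that $\Delta_0,\dots,\Delta_J$ generate the ideal of all the $\Delta_j$. The last assertion follows from compactness.
\end{proof}

\begin{proposition}\label{upper}
We have $\pi\{|\Delta|\le\eps\}\lesssim V(\eps)$. If $\alpha\ne\alpha_k$, the parameters in this set that are not $(T,\eps)$-typical have prior mass $o(V(\eps))$ as $T\to\infty$ and $\eps\to0$.
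\end{proposition}

\begin{proof}
Multiplying all weights by $t\in[1-\eps,1]$ changes $\Delta$ by $O(\eps)$. In these radial coordinates $d\bar\pi\asymp dt\,d\pi$. Hence $\eps\,\pi\{|\Delta|\le\eps\}\lesssim\bar\pi\{|\Delta|\le C\eps\}$.

Work in one neighborhood from Lemma \ref{localize}, taken small enough that all displacements have $\rho\le1$. The measure $\bar\pi$ is a product over the groups, and each group satisfies $|M^i_j|\lesssim\eps$ for $j\le r$. Let the $i$th true group have $k_i+1$ members, and let the remaining groups have $k_0$ members in total. Then $k_0+\sum_{i=1}^{H_0}k_i=k$.

The $k_0$ remaining components have weights $O(\eps)$, and contribute $O(\eps^{\alpha k_0})$. A true group with $k_i=0$ has its weight, mean and variance within $O(\eps)$ of the truth, and contributes $O(\eps^3)$. Since $r(k_i)\le r$, Proposition \ref{local} applies to every other group. After division by $\eps$, the total exponent of $\eps$ is
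$$
3H_0-1+\alpha k_0+\sum_{i\geq1:\ k_i\ge1}k_i\min\{\alpha,\alpha_{k_i}\}.
$$

If one true group has $k_i=k$, the resulting bound is $V(\eps)$. Otherwise $\alpha_{k_i}>\alpha_k$ for every term in the sum. In that case the bound is $\eps^{2\lambda}$, without logarithms, when $\alpha\le\alpha_k$, and its exponent is strictly larger than $2\lambda$ when $\alpha>\alpha_k$. This proves the first assertion.

For the second, use the factor $T^{-\delta}$ in Proposition \ref{local}. When $\alpha<\alpha_k$, apply it to each true group with $k_i\ge1$ in turn. When $\alpha>\alpha_k$, the neighborhoods without a true group having $k_i=k$ contribute $o(V(\eps))$, and in the others we apply it to that group.
\end{proof}

\subsection{Lower bound on the volume}

\begin{lemma}\label{KL}
There is $\rho_0>0$ with the following property. Suppose that the components of $\omega$ are divided into $H_0$ groups, and that the $i$th group has total weight at least $a_i^*/2$ and satisfies $\rho(\theta_\ell-\theta_i^*)\le\rho_0$. Then
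$$
K(\omega)^{1/2}\lesssim\sum_{i=1}^{H_0}\Bigl(\max_{j<r}|M_j^i|+\sum_{\ell\text{ in group }i}a_\ell\,\rho(\theta_\ell-\theta_i^*)^r\Bigr).
$$
\end{lemma}

\begin{proof}
Let $\psi_i$ be the normal density with the mean of $\phi_{\theta_i^*}$ and three quarters of its variance. For small $\rho_0$, each component density in group $i$ is $\gtrsim\psi_i$, so $p_\omega\gtrsim\psi_i$. Also, the first $r$ derivatives of $t\mapsto\phi_{\theta_i^*+t\circ\eta}$ are bounded in $L^2(dx/\psi_i)$, uniformly for $\rho(\eta)=1$ and $0\le t\le\rho_0$. The heat equation and Taylor's theorem give, in this norm,
$$
\phi_{\theta_i^*+\theta}=\sum_{j<r}\frac{h_j(\theta)}{j!}(-\partial_x)^j\phi_{\theta_i^*}+O\bigl(\rho(\theta)^r\bigr).
$$
Multiply by the weights, sum over each group, and use $K\le\int(p_\omega-p_*)^2/p_\omega$.
\end{proof}

To match moments we use Gauss--Hermite quadrature, a standard device for normal mixtures \cite{WY20}.

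\begin{proposition}\label{lower}
We have $\pi\{K\le\eps^2\}\gtrsim V(\eps)$.
\end{proposition}

\begin{proof}
For each $i\ge2$, require one component to have weight, mean and variance within $\eps$ of those of the $i$th true component. This costs a factor $\asymp\eps^{3(H_0-1)}$. The other $k+1$ components, which we label $0,\dots,k$, have total weight $\bar a=a_1^*+O(\eps)$. For small $A,R>0$, parametrize them by
\begin{align*}
a_\ell&=Ab_\ell,&\theta_\ell&=\theta_1^*+R\circ\eta_\ell\qquad(1\le\ell\le k),\\
a_0&=\bar a-A\textstyle\sum_{\ell\ge1}b_\ell,&\theta_0&=\theta_1^*+R\circ(A\eta_0).
\end{align*}
For $1\le j<r$, put
$$
\Gamma_j=\frac{M^1_j}{AR^j}=a_0\frac{h_j(A\eta_0)}{A}+\sum_{\ell\ge1}b_\ell h_j(\eta_\ell).
$$
This is a polynomial in $(A,\bar a,b,\eta)$ and does not depend on $R$. At $A=0$, its first term is $\bar a$ times the $j$th coordinate of $\eta_0$ for $j=1,2$, and is zero for $j\ge3$.

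We find a nonsingular zero of $\Gamma=(\Gamma_1,\dots,\Gamma_{r-1})$ at $A=0$, $\bar a=a_1^*$. Let $x_\ell$ and $b_\ell^\circ>0$ be the nodes and weights of the $k$-point Gauss--Hermite rule for the standard normal law, and let $\eta^\circ_\ell=(x_\ell,-1)$. Then
$$
\sum_{\ell\ge1}b_\ell^\circ h_j(\eta_\ell^\circ)=\sum_{\ell\ge1}b_\ell^\circ\He_j(x_\ell)=0\qquad(3\le j<r).
$$
For $k\ge2$ this holds because $r\le2k$ and the rule is exact through degree $2k-1$. For $k=1$ we have $r=4$, and it holds because $\He_3(0)=0$. Choose $\eta_0^\circ$ so that also $\Gamma_1=\Gamma_2=0$.

Suppose that $\sum_j\xi_j\nabla_{b,\eta}\Gamma_j=0$ at this point. The derivatives in $\eta_0$ give $\xi_1=\xi_2=0$. If $\xi\ne0$, then Lemma \ref{sturm}, with $p\ge3$ and $s=k$, gives $r-1\ge2k+2$, which is false. So $\Gamma$ is a submersion there.

Let $U$ be a small neighborhood of $(b^\circ,\eta^\circ)$, on which each $b_\ell$ and $\rho(\eta_1)$ vary by less than a factor of $2$. By the inverse function theorem with parameters, the set $\{(b,\eta)\in U:|\Gamma_j|\le\delta_j\text{ for all }j\}$ has volume $\gtrsim\prod_j\delta_j$. This holds uniformly for $\delta_j\in(0,1]$, for $\bar a$ near $a_1^*$, and for $A$ at most a small constant $A_*$. Take $A\le A_*$ and $R$ at most a small constant $R_*$, subject to
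\begin{equation}\label{window}
AR^r\le\eps\le AR^{r-1},
\end{equation}
and put $\delta_j=\eps/(AR^j)$. Call the resulting set of parameters $S(A,R)$.

On $S(A,R)$ we have $|M^1_j|\lesssim\eps$ for $j<r$. Since $\rho(\theta_0-\theta_1^*)\lesssim A^{1/2}R$, we also have $\sum_{\ell=0}^ka_\ell\rho(\theta_\ell-\theta_1^*)^r\lesssim AR^r\le\eps$. Lemma \ref{KL} gives $K\lesssim\eps^2$. The substitution for $\theta_0$ has Jacobian $A^2R^3$, so
\begin{align*}
\pi(S(A,R))&\gtrsim\eps^{3(H_0-1)}\,A^{\alpha k}R^{3k}\cdot A^2R^3\prod_{j=1}^{r-1}\frac{\eps}{AR^j}\\
&=\eps^{3H_0-1}A^{\alpha k}(\eps/A)^{r-3}R^{3(k+1)-r(r-1)/2}.
\end{align*}
For $R=(\eps/A)^{1/r}$, the last expression equals
$$
\eps^{3H_0-1}A^{\alpha k}(\eps/A)^{c_k}.
$$
If $k$ is resonant, it has this value for every $R$ allowed by \eqref{window}.

If $\alpha<\alpha_k$, take $A=\eps R_*^{-r}$ and $R=R_*$. If $\alpha>\alpha_k$, take $A=A_*$. If $\alpha=\alpha_k$, take all $A=4^{-i}A_*\ge\eps^{1/2}$ with $i\ge0$; there are $\asymp\log(1/\eps)$ of them. In the last two cases take $R=(\eps/A)^{1/r}$, and if $k$ is resonant take all $R=4^{-i}(\eps/A)^{1/r}$ allowed by \eqref{window}, which gives another factor $\asymp\log(1/\eps)$. These sets $S(A,R)$ are disjoint by the choice of $U$, and their total mass is $\gtrsim V(\eps)$. Replacing $\eps$ by a constant multiple completes the proof.
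\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound on the volume is Proposition \ref{lower}. By the Cauchy--Schwarz inequality and the compactness of $\Theta$,
$$
\Delta_j^2\le\int x^{2j}\bigl(\sqrt{p_\omega}+\sqrt{p_*}\bigr)^2\int\bigl(\sqrt{p_\omega}-\sqrt{p_*}\bigr)^2\lesssim K .
$$
So the upper bound follows from Proposition \ref{upper}.
\end{proof}

\section{Marginal likelihood and posterior}\label{bayes}

Let $X_1,\dots,X_n$ be independent with density $p_*$. For a set $S$ of parameters, put
$$
Z_n(S)=\int_S\prod_{t=1}^n\frac{p_\omega(X_t)}{p_*(X_t)}\,d\pi(\omega),
$$
and write $Z_n$ when $S$ is the whole space. The posterior probability of $S$ is $Z_n(S)/Z_n$.

\subsection{Univariate mixtures}

\begin{theorem}\label{free}
With $\lambda$ and $m$ as in \eqref{answer},
$$
-\log Z_n=\lambda\log n-(m-1)\log\log n+O_P(1).
$$
\end{theorem}

\begin{theorem}\label{posterior}
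Let $\alpha\ne\alpha_k$, and let $T_n\to\infty$ arbitrarily slowly. The posterior probability that $\omega$ is $(T_n,n^{-1/2})$-typical, in the sense of Definition \ref{typical}, tends to $1$ in probability.
\end{theorem}

Both proofs follow the method of prior mass and tests \cite{GGV00}, with a test based on empirical moments.

\begin{proof}[Proof of Theorem \ref{free}]
Let $\eps=n^{-1/2}$ and $B=\{K\le\eps^2\}$, and put $L_n(\omega)=\sum_t\log(p_*/p_\omega)(X_t)$. Since $y_+\le y+e^{-y}$, we have $\mathbb E(L_n)_+\le nK+1\le2$ on $B$. Jensen's inequality gives
$$
\log Z_n\ge\log\pi(B)-\frac1{\pi(B)}\int_B(L_n)_+\,d\pi .
$$
By Markov's inequality,
\begin{equation}\label{evidence}
\log Z_n\ge\log\pi\{K\le1/n\}-O_P(1).
\end{equation}
Together with Proposition \ref{lower}, this is one direction.

For the other, let $\mathcal E$ be the event that the first $J$ empirical moments are within $C\eps$ of the moments of $p_*$. Its probability under $p_*$ is arbitrarily close to $1$ when $C$ is large, uniformly in $n$. Fix an even integer $q>2\lambda$. Every moment of $p_\omega$ is bounded uniformly in $\omega$, so under $p_\omega$ the $q$th central moment of each of these empirical moments is $O(\eps^q)$. By Markov's inequality, $\mathbb P_\omega(\mathcal E)\lesssim(1+|\Delta|/\eps)^{-q}$. Hence, for every $S$,
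\begin{equation}\label{test}
\mathbb E[Z_n(S)\mathbf 1_{\mathcal E}]=\int_S\mathbb P_\omega(\mathcal E)\,d\pi
\lesssim\sum_{i\ge0}2^{-qi}\,\pi\bigl(S\cap\{|\Delta|\le2^i\eps\}\bigr).
\end{equation}
Proposition \ref{upper}, together with the trivial bound $\pi\le1$ when $2^i\eps$ is not small, shows that the $i$th term is $\lesssim2^{-(q-2\lambda)i}V(\eps)$. So $Z_n=O_P(V(\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{posterior}]
Let $S_n$ be the set of parameters that are not $(T_n,\eps)$-typical. For fixed $i$ and large $n$, these parameters are not $(2^{-i}T_n,2^i\eps)$-typical either. By Proposition \ref{upper}, the $i$th term of \eqref{test} is then $o(V(\eps))$. Dominated convergence gives $Z_n(S_n)=o_P(V(\eps))$. Theorem \ref{free} gives $V(\eps)/Z_n=O_P(1)$.
\end{proof}

\subsection{Higher dimensions}

Consider normal mixtures on $\R^d$ with unknown means and covariance matrices. Let $\Theta$ be a compact set of means and positive definite matrices with the true components in its interior, and keep the other assumptions of Section \ref{setting}. Here we prove only an upper bound on the learning coefficient. Watanabe \cite{Wat26} has obtained an upper bound of a similar kind for wide neural networks.

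\begin{proposition}\label{higher}
There is $C_d$ such that $\bar\lambda=C_d\,(H_0+k^{d/(d+1)})$ satisfies $\pi\{K\le\eps^2\}\gtrsim\eps^{2\bar\lambda}$. If $\gamma>\bar\lambda/(\alpha k)$, the posterior probability that the $k$ smallest weights are all at most $n^{-\gamma}$ tends to $0$ in probability.
\end{proposition}

\begin{proof}
Define $h_j$ for multi-indices $j$ by the generating function $\exp(\mu\cdot t+t^\top vt/2)$. Let $q=\lfloor(k+1)^{1/(d+1)}\rfloor$ and $R=\eps^{1/q}$. Lemma \ref{KL} holds in $\R^d$, with any positive integer in place of $r$, by the same proof.

Match the true components with $i\ge2$ to within $\eps^2$. Give the other $k+1$ components weights $\bar ab_\ell$, with $b$ in the simplex, and displacements $R\circ\eta_\ell$ from $\theta_1^*$. Put $\Gamma_j=\sum_\ell b_\ell h_j(\eta_\ell)$ for $1\le|j|<q$. Take the product of $d$ copies of the $q$-point Gauss--Hermite rule, repeating nodes and splitting weights until it has $k+1$ nodes $x_\ell$. With these weights and $\eta_\ell=(x_\ell,-I)$, we have $\Gamma=0$. No nonzero polynomial of degree less than $q$ vanishes on this grid. So the linear map $b\mapsto(\sum_\ell b_\ell,\Gamma)$ is onto, and $\Gamma$ is a submersion at this point of the simplex.

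The nearby points with all $|\Gamma_j|\le\eps$ therefore have volume $\gtrsim\eps^{q^d}$, and they satisfy $K\lesssim\eps^2$. The dilations have Jacobian $R^{d(d+2)(k+1)}$. The total exponent of $\eps$ is at most
$$
O_d(H_0)+q^d+d(d+2)(k+1)/q,
$$
which proves the first assertion.

The set $S_n$ in the second assertion satisfies $\mathbb EZ_n(S_n)=\pi(S_n)\lesssim n^{-\gamma\alpha k}$. By \eqref{evidence}, $1/Z_n=O_P(n^{\bar\lambda})$. So $Z_n(S_n)/Z_n\to0$ in probability.
\end{proof}

For fixed $d$, $H_0$ and $\alpha$, the ratio $\bar\lambda/(\alpha k)$ tends to zero as $k$ grows. Emptying at rate $n^{-1/2}$, or at any other prescribed polynomial rate, thus fails for all large $k$.

\section{Discussion}\label{discussion}

\subsection{Comparison with earlier bounds}

Take the uniform prior $\alpha=1$. The surplus components then add exactly $c_k$ to $2\lambda$, whereas \eqref{old} allows them to add $k$. Some values are as follows.
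$$
\begin{array}{c|cccccccc}
k&1&2&3&4&5&6&14&99\\\hline
r&4&4&5&6&6&7&10&25\\
c_k&1&7/4&12/5&3&7/2&4&7&22\\
\alpha_k&1&7/8&4/5&3/4&7/10&2/3&1/2&2/9\\
m\text{ at }\alpha=1&3&1&1&2&1&2&2&2
\end{array}
$$
So \eqref{old} is attained only for $k=1$. In general $c_k=\sqrt{6(k+1)}-5/2+O(k^{-1/2})$. The choice $\alpha=1/2$ empties up to $13$ surplus components, and empties none when there are $15$ or more.

In the merging regime, Theorem \ref{posterior} also gives the scale on which the components approach the truth. For $k=2$ this scale is $n^{-1/8}$ in the distance $\rho$, compared with the rate $n^{-1/12}$ of \cite{HN16}. The more widely spread configurations are consistent with the data, but they occupy too little volume to receive posterior mass.

\subsection{Conclusion}

We have determined the learning coefficient, its multiplicity, and the phase transition of the posterior for overfitted univariate normal mixtures on a compact set of means and variances. Formula \eqref{answer} can be used directly in the criterion of \cite{DP17}. The exact learning coefficient in dimension $d\ge2$ remains open. Both counts in Section \ref{heat} use the order of the real line, so a lower bound to accompany Proposition \ref{higher} will need a different argument.

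\begin{thebibliography}{HWRM15}

\bibitem[Ang88]{Ang88}
S.~Angenent. The zero set of a solution of a parabolic equation. {\em J. Reine Angew. Math.}, 390:79--96, 1988.

\bibitem[Aoy10]{Aoy10}
M.~Aoyagi. A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. {\em Comm. Statist. Theory Methods}, 39:2667--2687, 2010.

\bibitem[Aoy25]{Aoy25}
M.~Aoyagi. Singular leaning coefficients and efficiency in learning theory. arXiv:2501.12747, 2025.

\bibitem[DP17]{DP17}
M.~Drton and M.~Plummer. A Bayesian information criterion for singular models. {\em J. R. Stat. Soc. Ser. B}, 79:323--380, 2017.

\bibitem[GGV00]{GGV00}
S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. {\em Ann. Statist.}, 28:500--531, 2000.

\bibitem[HN16]{HN16}
N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. {\em Ann. Statist.}, 44:2726--2755, 2016.

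\bibitem[HWRM15]{HWRM15}
Z.~van Havre, N.~White, J.~Rousseau, and K.~Mengersen. Overfitting Bayesian mixture models with an unknown number of components. {\em PLoS ONE}, 10(7), 2015.

\bibitem[Kar68]{Kar68}
S.~Karlin. {\em Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem[KMV10]{KMV10}
A.~T. Kalai, A.~Moitra, and G.~Valiant. Efficiently learning mixtures of two Gaussians. In {\em Proceedings of the 42nd ACM Symposium on Theory of Computing}, pages 553--562, 2010.

\bibitem[MFG16]{MFG16}
G.~Malsiner-Walli, S.~Fr\"uhwirth-Schnatter, and B.~Gr\"un. Model-based clustering based on sparse finite Gaussian mixtures. {\em Stat. Comput.}, 26:303--324, 2016.

\bibitem[RM11]{RM11}
J.~Rousseau and K.~Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. {\em J. R. Stat. Soc. Ser. B}, 73:689--710, 2011.

\bibitem[SW19]{SW19}
K.~Sato and S.~Watanabe. Bayesian generalization error of Poisson mixture and simplex Vandermonde matrix type singularity. arXiv:1912.13289, 2019.

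\bibitem[Wat09]{Wat09}
S.~Watanabe. {\em Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Wat26]{Wat26}
S.~Watanabe. A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397, 2026.

\bibitem[WW22]{WW22}
T.~Watanabe and S.~Watanabe. Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884, 2022.

\bibitem[WY20]{WY20}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.}, 48:1981--2007, 2020.

\bibitem[YW03]{YW03}
K.~Yamazaki and S.~Watanabe. Singularities in mixture models and upper bounds of stochastic complexity. {\em Neural Networks}, 16:1029--1038, 2003.

\end{thebibliography}

\end{document}
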